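# Asymptotically optimal data-independent term orders for reverse engineering from random input vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laubenbacher–Stigler algorithm selects a polynomial model for a data set by means of a term order. Just estimated how much random data it needs with graded and lex orders. We determine how far these estimates can be improved by arbitrary term orders chosen independently of the data. Fix a field $F$ of size $q$ and a bound $k$ on the number of variables in the true model, let the inputs be independent and uniform in $F^n$, and let $n\to\infty$. If one order is drawn and kept, the least possible worst-case expected number of data points is asymptotic to $\frac1q\binom{n}{k(q-1)}$. If the order is redrawn from the same distribution after each observation, this number is asymptotic to $c_q\binom{n}{k(q-1)}^{1/q}$, with an explicit constant $c_q$. For a given ranking of the variables, we also construct one term order that is within a factor $O((\ln n)^{d-1})$ of the best order with that ranking, for every such model of degree $d\ge1$. This factor is unavoidable for squarefree monomials of degree $d$.

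## 1 Introduction

Data on a biochemical network are usually consistent with very many models. The algorithm of Laubenbacher and Stigler [10], called the *LS-algorithm*, represents the concentrations of $n$ chemicals by elements of a field of size $q$. It chooses among the consistent polynomials by reduction modulo a Gröbner basis. The user supplies the term order, and this choice largely determines how much data the algorithm needs.

Just [9] studied this dependence for independent, uniformly distributed input vectors. He distinguished a *Type 1 Analysis*, in which one random term order is kept while data accumulate, from a *Type 2 Analysis*, in which a new order is drawn after each observation. Suppose the true model depends on at most $k$ variables. His results imply that a Type 1 Analysis with graded orders needs $O(n^{k(q-1)})$ data points on average, and that a Type 2 Analysis with lex orders needs at most $\binom nk+O(1)$. His lower bound for general permutation-invariant sets of orders is $\Omega(n^k)$, and it concerns Type 1 only.

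In this note we solve both worst-case problems asymptotically, for fixed $q$ and $k$ and for orders drawn independently of the data. The optimal expected data requirements are
$$
\frac{1+o(1)}{q}\binom{n}{k(q-1)}
\qquad\text{and}\qquad
(c_q+o(1))\binom{n}{k(q-1)}^{1/q},
$$
respectively (Theorem 13). Thus no term orders improve the exponent of graded orders in a Type 1 Analysis, while the exponent for a Type 2 Analysis drops from $k$ to exactly $k(1-1/q)$. We then turn to individual models of bounded support. For these we construct a single order that is optimal up to logarithmic factors among the orders with the same ranking of variables (Corollary 18).

Our main tool is an interpolation theorem (Theorem 7). Any divisor-closed set of $N$ monomials of bounded degree, with exponents below $q$, interpolates all functions on $(1-\varepsilon)N$ random points with high probability. For the set of *all* squarefree monomials up to a given degree over $\mathbb F_2$, this is due to Abbe, Shpilka and Wigderson [1], who allow the degree to grow. Their range of degrees was extended in [2], and related bounds over general fields appear in [7] and [11]. We need sets of monomials without any symmetry, in which a few variables may divide a large share of the monomials. The probability of success under a random term order was also considered by Delgado-Eckert [4], for designed inputs.

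Section 2 fixes the setting and states our questions. Section 3 contains the results and their proofs. Section 4 summarizes them and can be read directly after Subsection 2.2.

## 2 Mathematical background

Throughout, $F$ is a fixed field of size $q$, $a=q-1$, and $[n]=\{1,\dots,n\}$. Implied constants may depend on $q$ and on parameters declared to be fixed. They never depend on $n$ or on a term order.

### 2.1 The LS-algorithm and standard monomials

A monomial $x^\alpha=\prod_i x_i^{\alpha(i)}$ is *reduced* if all its exponents are below $q$. The reduced monomials form a basis for the functions $F^n\to F$, and all our polynomials are written in this basis. The *support* of a polynomial is the set of indices of its variables, and *degree* means total degree. A *lower set* is a set $\Delta$ of reduced monomials that is closed under taking divisors. Its span is denoted by $V_\Delta$.

A *term order* $\preceq$ is a well-order of the monomials that is compatible with multiplication. A reduced monomial is *standard* for $C\subseteq F^n$ if it is not the leading monomial of a polynomial that vanishes on $C$. Equivalently, it does not agree on $C$ with a linear combination of smaller reduced monomials.

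Given $\preceq$ and the values of a polynomial $h$ on $C$, the LS-algorithm returns the unique linear combination of standard monomials that takes these values. We use the following well-known facts (see [3] and [9, Section 2]).

**Proposition 1** *(i) The standard monomials for $C$ form a lower set of size $|C|$ and restrict to a basis for the functions on $C$. They remain standard when $C$ is enlarged.*

*(ii) The LS-algorithm returns $h$ iff all monomials of $h$ are standard.*

### 2.2 The questions studied in this paper

Let $\bar x(1),\bar x(2),\dots$ be independent and uniform in $F^n$, and let $C_m=\{\bar x(t):t\in[m]\}$. A *strategy* $\mathcal S$ is a probability distribution on term orders. Only the order of the reduced monomials matters, so we may regard it as a distribution on a finite set. A strategy may depend on $n$, $q$ and $k$. Draws from it are independent of the data.

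**Definition 2** (following [9]) *Draw one order from $\mathcal S$, and let $\lambda_{h,\mathcal S}$ be the least $m\ge1$ for which the LS-algorithm returns $h$ from its values on $C_m$. Define $\kappa_{h,\mathcal S}$ in the same way, with an independent order drawn from $\mathcal S$ for each $m$. If $\mathcal S$ is concentrated on $\preceq$, we write $\lambda_{h,\preceq}$.*

By Proposition 1, the probability that one run on $C_m$ returns $h$ is $Pr(\lambda_{h,\mathcal S}\le m)$. With $h$ ranging over the polynomials whose support has size at most $k$, put
$$
\lambda^*(n,k)=\inf_{\mathcal S}\max_h E(\lambda_{h,\mathcal S}),\qquad
\kappa^*(n,k)=\inf_{\mathcal S}\max_h E(\kappa_{h,\mathcal S}),
$$
$$
p^*(n,k,m)=\sup_{\mathcal S}\min_h Pr(\lambda_{h,\mathcal S}\le m).
$$

**Question 3** *What are the asymptotics of $\lambda^*$, $\kappa^*$ and $p^*$?*

An experimenter may also have ranked the variables by how likely they are to be regulators. Let $\mathcal T$ be the set of term orders with $x_1\prec\dots\prec x_n$, and let
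$$
opt(h)=\min_{\preceq\in\mathcal T}E(\lambda_{h,\preceq}).
$$

**Question 4** *How large is $opt(h)$, and how close to it can one come without knowing $h$?*

### 2.3 More facts about standard monomials

Part (i) of the next lemma is the argument of Nie and Wang [11, Theorem 4.1], applied to an arbitrary lower set. Part (ii) is an instance of the footprint bound [6]. Disjoint supports are used for a similar purpose in [9, Theorem 34].

**Lemma 5** *(i) If $\Delta$ is a lower set and $Z\subseteq F^n$, then the restriction of $V_\Delta$ to $Z$ has dimension at least $|\Delta|\,|Z|\,q^{-n}$.*

*(ii) Suppose the leading monomials of $f_1,\dots,f_s$ have degree at most $d$ and pairwise disjoint supports. Then a uniformly random point is a common zero of $f_1,\dots,f_s$ with probability at most $(1-q^{-d})^s$.*

**Proof:** A uniformly random reduced monomial has independent exponents, and it is standard for $Z$ with probability $|Z|q^{-n}$. By the Harris–FKG inequality, two decreasing events in a product of finite chains are nonnegatively correlated. Hence at least $|\Delta||Z|q^{-n}$ members of $\Delta$ are standard for $Z$. They are linearly independent on $Z$, which proves (i).

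For (ii), let $Z$ be the common zero set. A standard monomial for $Z$ is divisible by none of the $s$ leading monomials. The corresponding divisibility events are independent, and each has probability at least $q^{-d}$. □

Given a term order, let $r(x^\alpha)$ be the number of reduced monomials $\preceq x^\alpha$. Let $r_d(x^\alpha)$ be the number of these that have degree at most $d$. For $h\ne0$, let $r(h)$ be the value of $r$ at the leading monomial of $h$.

The next lemma is a variant of [9, Lemma 29] that needs no assumption on the smaller monomials.

**Lemma 6** *Let $h\neq0$ have degree at most $d$. For every term order, $E(\lambda_{h,\preceq})\le q^d r(h)$. Moreover, $Pr(\lambda_{h,\preceq}>m)\le e^{-m/(8q^d)}$ whenever $m\ge2q^dr(h)$.*

**Proof:** Let $\Delta$ consist of the first $r(h)$ reduced monomials, and let $U_t$ be the subspace of $V_\Delta$ that vanishes on $C_t$. As long as some monomial of $h$ is not standard, $U_t$ contains a polynomial whose leading monomial has degree at most $d$. By Lemma 5(ii), the next input then lowers the dimension with conditional probability at least $q^{-d}$.

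Thus $\lambda_{h,\preceq}$ is stochastically dominated by the waiting time for $r(h)$ successes in independent trials with success probability $q^{-d}$. This gives the first claim, and Chernoff's inequality gives the second. □

## 3 Results

### 3.1 Interpolation on random inputs

**Theorem 7** *Fix $d\ge1$ and $0<\varepsilon<1$. There are $\delta>0$ and $N_0$ such that the following holds for all $n$. Let $\Delta$ be a lower set of $N\ge N_0$ monomials of degree at most $d$, and let $m\le(1-\varepsilon)N$. Then, with probability at least $1-e^{-N^\delta}$, the map*
$$
V_\Delta\to F^m,\qquad f\mapsto\big(f(\bar x(1)),\dots,f(\bar x(m))\big)
$$
*is onto.*

**Proof:** We first discard a few monomials to separate the frequently occurring variables from the rare ones. We then show that a failure of interpolation would force too many inputs into one set of values of the frequent variables.

*Step 1: Separating the variables.* Let $N_i$ be the number of members of $\Delta$ divisible by $x_i$, so that $\sum_iN_i\le dN$. Put
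$$
J=\lceil 2d/\varepsilon\rceil,\qquad \delta=(6d)^{-J},\qquad u_j=N^{\delta(6d)^j}\quad(0\le j\le J).
$$
The $J$ classes $\{i:N/u_{j+1}<N_i\le N/u_j\}$, for $0\le j<J$, are disjoint. On one of them the sum of the $N_i$ is at most $\varepsilon N/2$. Fix such a class and write $u=u_j$. Then $u\ge N^\delta$ and $u^{6d}\le N$.

Delete from $\Delta$ all monomials that involve a variable of this class. This leaves a lower set $\Delta'$ of size $N'\ge(1-\varepsilon/2)N$, and
$$
m\le(1-\varepsilon/2)N'. \tag{1}
$$
It suffices to prove surjectivity on $V=V_{\Delta'}$.

Let $L=\{i:N_i>N/u\}$ and $H=[n]\setminus L$. Then $|L|\le du$, and each $x_i$ with $i\in H$ divides at most $N/u^{6d}$ members of $\Delta'$. Write $\bar x(t)=(z_t,y_t)\in F^L\times F^H$.

*Step 2: Closed sets.* Let $P$ be the space of polynomials of degree at most $d$ in the variables indexed by $L$. Its dimension is at most $R=(du+1)^d$. Call $Z\subseteq F^L$ *closed* if it is the common zero set of a subspace of $P$. The empty set is closed, and there are at most $q^{R^2}$ closed sets.

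For $Y\subseteq F^L$, let $cl(Y)$ be the common zero set of the members of $P$ that vanish on $Y$. If $f\in V$ vanishes on $Y\times F^H$, then it vanishes on $cl(Y)\times F^H$, because $f(\cdot,y)\in P$ for every $y$.

For closed $Z$, put $\mu(Z)=|Z|q^{-|L|}$, and let $\rho(Z)$ be the dimension of the restriction of $V$ to $Z\times F^H$. We have
$$
\rho(Z)\ge\mu(Z)N',\qquad\text{and}\qquad \rho(Z)\ge N'/R\ \text{ if } Z\ne\emptyset. \tag{2}
$$
The first inequality is Lemma 5(i). For the second, each member of $\Delta'$ is the product of one of at most $R$ monomials supported in $L$ and a member of $\Delta'$ supported in $H$. So there are at least $N'/R$ monomials of the latter kind, and they are linearly independent on every set $\{z\}\times F^H$.

*Step 3: Two likely events.* Let $U(Z,t)$ be the space of all $f\in V$ that vanish on $Z\times F^H$ and on $C_t$. For a subspace $U\subseteq V$, write $U[z]=\{f(z,\cdot):f\in U\}$. Let $m_Z$ be the number of $t\le m$ with $z_t\in Z$, and put $s=\varepsilon N/(16R^2)$. Consider the following events.

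(A) For every closed $Z$ we have $m_Z\le\mu(Z)m+Rs$.

(B) For every closed $Z$ and every $t\le m$, if $\dim U(Z,t-1)[z_t]\ge s$, then $U(Z,t)\ne U(Z,t-1)$.

By Hoeffding's inequality, (A) fails for a given $Z$ with probability at most
$$
e^{-2R^2s^2/N}=e^{-\varepsilon^2N/(128R^2)}\le e^{-\Omega(u^{4d})}.
$$

For (B), fix $Z$ and $t$, and condition on the first $t-1$ inputs and on $z_t$. Suppose that $U(Z,t-1)[z_t]$ has dimension at least $s$. Under any fixed term order, its members have at least $s$ distinct leading monomials. These lie in $\Delta'$ and are supported in $H$.

If $1$ is among them, the space has no common zero. Otherwise each of them shares a variable with at most $dN/u^{6d}$ of them, itself included. We can then greedily select at least $su^{6d}/(dN)=\Omega(u^{4d})$ with pairwise disjoint supports. By Lemma 5(ii), $y_t$ is a common zero of the space with probability at most $e^{-\Omega(u^{4d})}$. When it is not a common zero, $U(Z,t)\ne U(Z,t-1)$.

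Since $R^2=O(u^{2d})$ and $\ln N\le\delta^{-1}\ln u$, for large $N$ the probability that (A) or (B) fails is at most
$$
(N+1)\,q^{R^2}e^{-\Omega(u^{4d})}\le e^{-u}\le e^{-N^\delta}.
$$

*Step 4: These events imply surjectivity.* Assume (A) and (B), and start with $Z=\emptyset$. As long as there is $t\le m$ with
$$
z_t\notin Z\quad\text{and}\quad\dim U(Z,m)[z_t]<s,
$$
replace $Z$ by $cl(Z\cup\{z_t\})$.

By Step 2, the new space $U(Z,m)$ is the kernel of $f\mapsto f(z_t,\cdot)$ on the old one. Its dimension therefore drops by less than $s$. Each replacement strictly shrinks the subspace of $P$ that vanishes on $Z$, so there are at most $R$ replacements. The final set $Z$ thus satisfies
$$
\dim U(Z,m)\ge N'-m-Rs. \tag{3}
$$

For every $t\le m$ with $z_t\notin Z$, the stopping rule gives
$$
\dim U(Z,t-1)[z_t]\ge\dim U(Z,m)[z_t]\ge s.
$$
By (B), each such input lowers the dimension. Hence
$$
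\dim U(Z,m)\le N'-\rho(Z)-(m-m_Z). \tag{4}
$$
Combining (3) and (4), and then using (A), (1) and (2), we obtain
$$
\rho(Z)\le m_Z+Rs\le\mu(Z)m+2Rs\le(1-\varepsilon/2)\rho(Z)+2Rs.
$$
So $\rho(Z)\le4Rs/\varepsilon=N/(4R)<N'/R$, and (2) forces $Z=\emptyset$. Now (4) says that the kernel of the evaluation map on $V$ has dimension at most $N'-m$. The map is therefore onto. □

**Corollary 8** *Fix $d\ge1$ and $0<\varepsilon<1$. There are $\delta>0$ and $m_0$ such that the following hold for all $n$, every term order and all $m\ge m_0$.*

*(i) With probability at least $1-e^{-m^\delta}$, every standard monomial $x^\alpha$ for $C_m$ satisfies $r_d(x^\alpha)\le(1+\varepsilon)m$.*

*(ii) Let $\Delta$ be an initial segment of the reduced monomials, all of degree at most $d$, with $|\Delta|\le(1-\varepsilon)m$. With probability at least $1-e^{-m^\delta}$, all members of $\Delta$ are standard for $C_m$.*

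**Proof:** For (i), we may assume that there are more than $(1+\varepsilon)m$ reduced monomials of degree at most $d$. The first $\lfloor(1+\varepsilon)m\rfloor$ of them form a lower set. Apply Theorem 7 to it, with $\varepsilon/3$ in place of $\varepsilon$. If this set spans all functions on $C_m$, then no monomial above its largest member is standard.

For (ii), let $U_t$ be the subspace of $V_\Delta$ that vanishes on $C_t$. We must show that $U_m=0$. Put $\eta=\varepsilon q^{-d}/2$.

After $\lfloor(1-\varepsilon)m\rfloor$ inputs the dimension is at most $\eta m$, except with probability $e^{-m^{\Omega(1)}}$. This is trivial if $|\Delta|\le\eta m$. Otherwise it follows from Theorem 7, applied to the first $\lfloor(1-\eta/2)|\Delta|\rfloor$ inputs.

At least $\varepsilon m$ inputs remain. By Lemma 5(ii), each lowers a positive dimension with conditional probability at least $q^{-d}$. Since $\varepsilon mq^{-d}=2\eta m$, Chernoff's inequality shows that they bring the dimension to zero, except with probability $e^{-\Omega(m)}$. □

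### 3.2 The success probability of one run

In this subsection and the next, $k\ge1$ is fixed. Put
$$
D=ka,\qquad M=\frac{1}{D!}\left(k!\binom nk\right)^{a}\sim\binom nD.
$$
For a $k$-element set $K\subseteq[n]$, let $x_K=\prod_{i\in K}x_i$ and $g_K=x_K^{\,a}$. Every reduced monomial supported in $K$ divides $g_K$. By Proposition 1, the monomials $g_K$ are therefore the hardest models in Question 3.

Given a strategy, let $\bar p(m)$ be the average of $Pr(\lambda_{g_K,\mathcal S}\le m)$ over all $K$. There are at most $m$ standard monomials, so
$$
\bar p(m)\le m\Big/\binom nk. \tag{5}
$$
For $q>2$, the multiplicativity of term orders gives a much stronger bound.

**Lemma 9** *Fix $0<\varepsilon<1$. There is $m_1$ such that for all $n\ge k$, every strategy and all $m\ge m_1$,*
$$
\bar p(m)\le(1+\varepsilon)(m/M)^{1/a}.
$$

**Proof:** It suffices to consider a single term order. Suppose exactly $j\ge1$ of the monomials $g_K$ are standard for $C_m$. Among these $j$ sets, let $K^*$ be the one with the largest $x_K$.

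Form sequences of $D$ indices by concatenating $a$ blocks, each of which is an ordering of one of the $j$ sets. There are $(k!\,j)^a$ such sequences. Each gives a reduced monomial of degree $D$ that satisfies
$$
x_{K_1}\cdots x_{K_a}\preceq x_{K^*}^{\,a}=g_{K^*}.
$$
Each monomial arises from at most $D!$ sequences. Hence $r_D(g_{K^*})\ge(k!\,j)^a/D!$.

Apply Corollary 8(i) with $\varepsilon/2$, and use $j\le m$ on the exceptional event. For large $m$ this gives
$$
E(j)\le\frac{\big((1+\varepsilon/2)D!\,m\big)^{1/a}}{k!}+me^{-m^\delta}\le(1+\varepsilon)\frac{(D!\,m)^{1/a}}{k!}.
$$
Dividing by $\binom nk$ proves the lemma. □

We will attain this bound with orders that are graded on a block of variables.

**Definition 10** *For $1\le b\le n$, let $\preceq_b$ compare monomials by the lexicographic order of the vectors*
$$
\Big(\alpha(n),\dots,\alpha(b+1),\ \sum_i\alpha(i),\ \alpha(b),\dots,\alpha(1)\Big).
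$$
*The strategy $\mathcal B_b$ applies a uniformly random relabeling of the variables to $\preceq_b$.*

Thus $\mathcal B_n$ is a random graded lex order. For $0<\varepsilon<1/2$, put
$$
j_m=\min\Big\{b,\ \big\lfloor((1-2\varepsilon)D!\,m)^{1/D}\big\rfloor\Big\}.
$$
Call a relabeling of $\preceq_b$ *favorable for $K$ at step $m$* if the variables indexed by $K$ are among its $j_m$ smallest variables. Under $\mathcal B_b$ this has probability $\theta_m=\binom{j_m}{k}/\binom nk$. If $m\to\infty$ and the minimum defining $j_m$ is attained by its second entry, then
$$
\theta_m\sim\big((1-2\varepsilon)m/M\big)^{1/a}. \tag{6}
$$

**Lemma 11** *Fix $0<\varepsilon<1/2$. There are $A,\delta>0$ with the following property. If $m\ge Ab^{D-1}$ and a given relabeling of $\preceq_b$ is favorable for $K$ at step $m$, then $g_K$ is standard for $C_m$ with probability at least $1-e^{-m^\delta}$.*

**Proof:** We may assume that the order is $\preceq_b$ and that $K\subseteq[j_m]$. Take the reduced monomials of degree less than $D$ in $x_1,\dots,x_b$, together with those of degree $D$ in $x_1,\dots,x_{j_m}$. They form an initial segment that contains $g_K$. Its size is at most $j_m^D/D!+O(b^{D-1})$, which is at most $(1-\varepsilon)m$ if $A$ is large. Now use Corollary 8(ii). □

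**Theorem 12** *If $n\to\infty$ and $m=m(n)\to\infty$, then*
$$
p^*(n,k,m)\sim\min\big\{1,(m/M)^{1/(q-1)}\big\}.
$$

**Proof:** Lemma 9 gives the upper bound. For the lower bound, use $\mathcal B_b$ with $b=\min\{n,\lfloor((1-2\varepsilon)D!\,m)^{1/D}\rfloor\}$. Then $b^{D-1}=o(m)$, so by Lemma 11 the success probability is at least $(1-o(1))\theta_m$. Either $\theta_m=1$ or (6) applies. Finally, let $\varepsilon\to0$. □

### 3.3 Optimal bounds for $E(\lambda)$ and $E(\kappa)$

**Theorem 13** *Fix $q$ and $k\ge1$, and let $n\to\infty$.*

*(i) We have $\lambda^*(n,k)\sim M/q$. The strategy $\mathcal B_n$ attains this asymptotically.*

*(ii) We have $\kappa^*(n,k)\sim c_q\,M^{1/q}$, where*
$$
c_q=\Gamma\Big(2-\frac1q\Big)\Big(\frac{q}{q-1}\Big)^{1-1/q}.
$$
*The strategy $\mathcal B_b$ with $b=\lceil n^{1/q}\ln n\rceil$ attains this asymptotically.*

**Corollary 14** *For fixed $q$ and $k$, we have $\lambda^*(n,k)=\Theta(n^{k(q-1)})$ and $\kappa^*(n,k)=\Theta(n^{k(1-1/q)})$. Over $\mathbb F_2$,*
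$$
\lambda^*(n,k)\sim\frac12\binom nk,\qquad \kappa^*(n,k)\sim\sqrt{\frac\pi2\binom nk}.
$$

The corollary is immediate from the theorem. For $q=2$, the lower bound in (i) is essentially the counting bound of [9, Theorem 32].

**Proof of Theorem 13:** For the lower bounds, take any sequence of strategies and let $h=g_K$, with $K$ uniformly random and independent of everything else. For the upper bounds, symmetry allows us to take $h=g_K$ for one fixed $K$. We omit the subscripts of $\lambda$ and $\kappa$.

*Lower bound in (i).* For fixed $0<x<1$, Lemma 9 gives $\liminf Pr(\lambda>xM)\ge1-x^{1/a}$. By Fatou's lemma,
$$
\liminf\frac{E(\lambda)}M\ge\int_0^1(1-x^{1/a})\,dx=\frac1q.
$$

*Upper bound in (i).* Take $b=n$, so that $b^{D-1}=o(M)$. Apply Lemma 11 and (6) with $m=\lfloor xM\rfloor$, and then let $\varepsilon\to0$. For each $x>0$ this gives
$$
\limsup Pr(\lambda>xM)\le\max\{0,1-x^{1/a}\}.
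$$

To control the tail, take $\varepsilon=1/5$ and $m=\lceil2M\rceil$. For large $n$ we have $j_m=n$, so every relabeling is favorable. Given the order, disjoint batches of $m$ inputs then suffice independently, each with probability at least $1/2$. Thus $Pr(\lambda>im)\le2^{-i}$ for all $i\ge1$. Dominated convergence gives $\limsup E(\lambda)/M\le1/q$.

*Lower bound in (ii).* Put $T=M^{1/q}$, and note that $(T/M)^{1/a}=1/T$. Fix $x>0$ and $0<\varepsilon<1$, and let $t=\lfloor xT\rfloor$.

Let $\pi_m$ be the conditional probability, given $K$ and all the inputs, that an order drawn from the strategy makes $g_K$ standard for $C_m$. Then $E(\pi_m)=\bar p(m)$, the sequence $\pi_m$ is nondecreasing, and
$$
Pr(\kappa>t)=E\prod_{m\le t}(1-\pi_m).
$$
If $\pi_t\le\varepsilon$, then each factor is at least $e^{-\pi_m/(1-\varepsilon)}$. The inequalities of Jensen and Markov therefore give
$$
Pr(\kappa>t)\ge\exp\Big(-\frac1{1-\varepsilon}\sum_{m\le t}\bar p(m)\Big)-\frac{\bar p(t)}{\varepsilon}.
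$$
By Lemma 9, $\bar p(t)=O(1/T)$. Using (5) for $m<m_1$ and Lemma 9 for the other terms, we also get
$$
\sum_{m\le t}\bar p(m)\le(1+\varepsilon)\frac aq\,x^{q/a}+o(1).
$$
Letting $\varepsilon\to0$ shows that $\liminf Pr(\kappa>xT)\ge\exp(-\frac aqx^{q/a})$. Fatou's lemma now yields
$$
\liminf\frac{E(\kappa)}T\ge\int_0^\infty\exp\Big(-\frac aqx^{q/a}\Big)dx=\Big(\frac qa\Big)^{a/q}\Gamma\Big(1+\frac aq\Big)=c_q.
$$

*Upper bound in (ii).* Since $T=\Theta(n^{D/q})$, our choice of $b$ gives $b^{D-1}=o(T)$ and $T=o(b^D)$. Also $b\le n$ for large $n$.

Fix $0<\varepsilon<1/2$, and consider integers $t\ge t'\ge\epsilon T$. The orders drawn at different steps are favorable independently of each other and of the inputs. Condition on all these orders, and apply Lemma 11 at the first favorable step in $[t',t]$, if there is one. For large $n$ we obtain
$$
Pr(\kappa>t)\le\exp\Big(-\sum_{m=t'}^t\theta_m\Big)+e^{-(t')^\delta}. \tag{7}
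$$

Take $t'=\lceil\varepsilon T\rceil$ and $t=\lfloor xT\rfloor$, where $x>\varepsilon$ is fixed. Since $T=o(b^D)$, estimate (6) holds uniformly in this range. The sum in (7) therefore tends to
$$
(1-2\varepsilon)^{1/a}\,\frac aq\,\big(x^{q/a}-\varepsilon^{q/a}\big).
$$
Letting $\varepsilon\to0$ gives $\limsup Pr(\kappa>xT)\le\exp(-\frac aqx^{q/a})$ for every $x>0$.

To control the tail, use (7) with $\varepsilon=1/4$, $t=\lfloor xT\rfloor$ and $t'=\lceil t/2\rceil$, for $x\ge2$. The numbers $\theta_m$ are nondecreasing, so by (6) each summand is at least $c/T$ for a constant $c>0$. Hence, for large $n$ and all $x\ge2$,
$$
Pr(\kappa>xT)\le e^{-cx/3}+e^{-(x/3)^\delta}.
$$
This bound is integrable, and dominated convergence gives $\limsup E(\kappa)/T\le c_q$. □

### 3.4 One term order for all models of bounded support

We now turn to Question 4. Put
$$
W(x^\alpha)=\prod_i i^{\,\alpha(i)},
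$$
and let $W(h)$ be the maximum of $W$ over the monomials of $h$.

**Lemma 15** *Fix $d\ge1$. There are $\delta>0$ and $m_0$ such that the following holds for every $\preceq\in\mathcal T$ and all $m\ge m_0$. With probability at least $1-e^{-m^\delta}$, every standard monomial $x^\alpha$ for $C_m$ of degree at most $d$ satisfies $W(x^\alpha)\le2d^dm$.*

**Proof:** Write $x^\alpha=x_{i_1}\cdots x_{i_s}$ with $s\le d$. There are $W(x^\alpha)$ sequences $(j_1,\dots,j_s)$ with $1\le j_w\le i_w$ for all $w$. For each of them, the product of the distinct variables among $x_{j_1},\dots,x_{j_s}$ is reduced, has degree at most $d$, and is $\preceq x^\alpha$. Each such product arises from at most $d^d$ sequences. So $r_d(x^\alpha)\ge W(x^\alpha)/d^d$, and Corollary 8(i) applies. □

Given real numbers $2\le v_1\le\dots\le v_n$, order the monomials by the value $v^\alpha=\prod_iv_i^{\alpha(i)}$. Break ties by the lex order with $x_1\prec\dots\prec x_n$. This defines an order $\preceq^v\,\in\mathcal T$. We will count its initial segments by Rankin's trick, using the following sum over all multiexponents:
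$$
\sum_\beta v^{-\beta}=\prod_i(1-1/v_i)^{-1}\le\exp\Big(2\sum_i1/v_i\Big). \tag{8}
$$

**Theorem 16** *Fix $k$. Uniformly over all nonconstant $h$ with support of size at most $k$, we have $opt(h)=\Theta(W(h))$.*

**Proof:** The degree of $h$ is at most $d=ka$. For the lower bound, put $m=\lceil W(h)/(2d^d)\rceil-1$. If $m\ge m_0$, then Lemma 15 gives $Pr(\lambda_{h,\preceq}>m)\ge1/2$ for every $\preceq\in\mathcal T$. Otherwise $W(h)$ is bounded, and $\lambda_{h,\preceq}\ge1$ suffices.

For the upper bound, let $v_i$ be twice the least element of $supp(h)\cup\{n\}$ that is at least $i$. Then $\sum_i1/v_i\le(k+1)/2$. Every monomial of $h$ has value at most $X=2^dW(h)$. By (8), the order $\preceq^v$ satisfies
$$
r(h)\le X\sum_\beta v^{-\beta}\le e^{k+1}X.
$$
Lemma 6 completes the proof. □

The order in this proof depends on $h$. To remove this dependence, put $\ell=2(1+\ln n)$ and $v_i=\ell i$. We call the resulting order $\preceq_{\log}$ the *logarithmic order*, since it gives $x_i$ the additive weight $\ln(\ell i)$. A related order, which substitutes primes for the variables, was proposed in [8] for computational purposes.

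**Theorem 17** *(i) For all $n$ and every $h$ of degree $d\ge1$, the logarithmic order satisfies*
$$
r(h)\le4\ell^{\,d-1}W(h)\qquad\text{and}\qquad E(\lambda_{h,\preceq_{\log}})\le4q^d\ell^{\,d-1}W(h).
$$

*(ii) Fix $d\ge1$. There is $c>0$ such that for all large $n$ and every strategy $\mathcal S$, some squarefree monomial $h$ of degree $d$ satisfies*
$$
E(\lambda_{h,\mathcal S})\ge c\,(\ln n)^{d-1}W(h).
$$

**Proof:** For (i), note that the sum in (8) is at most $e$, and that every monomial of $h$ has value at most $X=\ell^dW(h)$. A nonconstant monomial of value at most $X$ can be written as $x^\beta x_i$ with $i\le X/(\ell v^\beta)$. Hence
$$
r(h)\le1+\frac X\ell\sum_\beta v^{-\beta}\le1+e\,\ell^{\,d-1}W(h)\le4\ell^{\,d-1}W(h).
$$
The bound on the expectation follows from Lemma 6.

For (ii), let $Q$ be the number of squarefree monomials $h$ of degree $d$ with $W(h)\le n$. We claim that $Q=\Omega(n(\ln n)^{d-1})$. This is clear for $d=1$.

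For $d\ge2$, choose $i_w\in(n^{(w-1)/d^2},n^{w/d^2}]$ for each $w<d$. These indices are at most $n^{1/4}$, and their product $\Pi$ is at most $\sqrt n$. For large $n$ there are therefore at least $n/(2\Pi)$ choices of $i_d$ with $i_{d-1}<i_d\le n/\Pi$. The sum of $1/i$ over each of the $d-1$ intervals is $\Theta(\ln n)$, and the claim follows.

By Proposition 1, at most one monomial becomes standard at each step. For a given order and given inputs, the $Q$ values of $\lambda$ are thus distinct positive integers, and their average exceeds $Q/2$. So one of these monomials has $E(\lambda_{h,\mathcal S})\ge Q/2$, while $W(h)\le n$. □

Theorems 16 and 17 together answer Question 4.

**Corollary 18** *Fix $k$. Every $h$ of degree $d\ge1$ with support of size at most $k$ satisfies*
$$
E(\lambda_{h,\preceq_{\log}})=O\big((\ln n)^{d-1}opt(h)\big).
$$
*For fixed $d$, no strategy achieves a ratio $o((\ln n)^{d-1})$ for all squarefree monomials of degree $d$.*

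The logarithmic order also gives the optimal exponent of a Type 2 Analysis for each fixed model. Let $f$ be a polynomial with support $[k]$, where $k\ge1$. A *copy* of $f$ is a polynomial $f(x_{i_1},\dots,x_{i_k})$ with distinct $i_j\in[n]$. Define
$$
\gamma(f)=\min_{y\in[0,1]^k}\ \max\Big\{k-\sum_jy_j,\ \max_{x^\alpha\text{ in }f}\sum_j\alpha(j)y_j\Big\}.
$$
The two entries cannot vanish simultaneously, so $\gamma(f)>0$. Similar linear programs govern the number of copies of one hypergraph in another [5].

**Theorem 19** *Fix such an $f$, let $d$ be its degree, and let $\gamma=\gamma(f)$.*

*(i) For every strategy $\mathcal S$, some copy $h$ of $f$ has $E(\kappa_{h,\mathcal S})=\Omega\big(n^\gamma/(\ln n)^{k-1}\big)$.*

*(ii) If $\mathcal S$ is a uniformly random relabeling of $\preceq_{\log}$, then every copy $h$ of $f$ has $E(\kappa_{h,\mathcal S})=O\big(n^\gamma(\ln n)^{d-1}\big)$.*

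**Proof:** For (i), choose the indices of the copy uniformly at random. Let $t=\lfloor cn^\gamma/(\ln n)^{k-1}\rfloor$, where $0<c<1/(2d^d)$.

Fix a term order and number the variables so that it lies in $\mathcal T$. By Lemma 15, outside an event of probability $e^{-t^\delta}$, success on $C_t$ requires $W(h)<n^\gamma$. Taking $y_j=\log_n i_j$ in the definition of $\gamma$, we see that this forces $\prod_ji_j\le n^{k-\gamma}$. At most $n^{k-\gamma}(1+\ln n)^{k-1}$ tuples in $[n]^k$ satisfy this inequality.

A run on $C_m$ with $m\le t$ is no more likely to succeed than a run on $C_t$. The union bound gives
$$
Pr(\kappa\le t)\le te^{-t^\delta}+O\big(tn^{-\gamma}(\ln n)^{k-1}\big).
$$
This is at most $1/2$ if $c$ is small and $n$ is large, which proves (i).

For (ii), let $y$ attain the minimum defining $\gamma$. Call an order *good* if, for each $j$, the $j$-th variable of $h$ is among its $\min\{n,\lfloor kn^{y_j}\rfloor\}$ smallest variables. Place the $k$ variables one at a time. For $n\ge2k$, the $j$-th variable has at least $n^{y_j}/2$ permitted positions left. So a random relabeling is good with probability at least $2^{-k}n^{-\gamma}$.

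With the variables numbered according to a good order, $W(h)\le k^dn^\gamma$. Theorem 17(i) then gives $r(h)\le R_0$, where $R_0=4k^d\ell^{\,d-1}n^\gamma$. For $t\ge4q^dR_0$, apply Lemma 6 at the first step in $(t/2,t]$ that has a good order. This gives
$$
Pr(\kappa>t)\le\exp\big(-2^{-k-1}n^{-\gamma}t\big)+\exp\big(-t/(16q^d)\big).
$$
Summing over $t$, we obtain $E(\kappa)=O(R_0+n^\gamma)$. □

For example, $\gamma(x_1+\dots+x_k)=k/(k+1)$, $\gamma(x_1\cdots x_k)=k/2$, and $\gamma(g_{[k]})=k(1-1/q)$.

## 4 Summary of results and discussion

The following statements assume a fixed field of size $q$, a fixed bound $k$ on the size of the support, independent uniform inputs, and term orders chosen independently of the data.

1. The optimal worst-case expected data requirement of a Type 1 Analysis is asymptotic to $\frac1q\binom n{k(q-1)}$. A random graded lex order attains it (Theorem 13(i)).

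2. For a Type 2 Analysis, the optimum is asymptotic to $c_q\binom n{k(q-1)}^{1/q}$. It is attained by orders that are graded on a random block of about $n^{1/q}\ln n$ variables (Theorem 13(ii)).

3. As $m,n\to\infty$, the best success probability that one run on $m$ data points can guarantee is asymptotic to $\min\{1,(m/M)^{1/(q-1)}\}$, where $M\sim\binom n{k(q-1)}$ (Theorem 12).

4. For a given ranking of the variables, the best order for a nonconstant $h$ of degree $d$ needs $\Theta(W(h))$ data points on average. The logarithmic order is within a factor $O((\ln n)^{d-1})$ of this, and that factor is unavoidable for squarefree monomials of degree $d$ (Theorem 16 and Corollary 18).

5. For a fixed nonconstant model $f$ on unknown variables, the optimal Type 2 requirement is $n^{\gamma(f)}$ up to logarithmic factors. One strategy achieves this for every $f$ (Theorem 19).

Items 1 and 2 show that the two types of analysis respond very differently to finer discretization. The Type 1 exponent $k(q-1)$ grows linearly with the number of concentration levels, whereas the Type 2 exponent stays below $k$.

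The assumption of uniform inputs matters. Let $C$ consist of the $O(n^k)$ vectors with at most $k$ nonzero coordinates. By [9, Lemma 16(ii)] and Proposition 1, every $g_K$ is standard for $C$ under every term order. So for $q>2$ the lower bound in item 1 cannot follow from counting standard monomials alone.

The independence of the orders from the data also matters. Just's analysis of preprocessing [9, Theorem 49] shows that $O(\ln n)$ data points suffice on average when the order is computed from the data. Our lower bounds extend his argument for preprocessing from graded and lex orders to every distribution on term orders, in both types of analysis.

We have not tried to optimize the thresholds in Theorem 7, and those supplied by the proof are very large. Useful error terms for networks of moderate size, and the case where $k$ grows with $n$, remain open.

## References

[1] Abbe, E., Shpilka, A., and Wigderson, A. (2015). Reed–Muller codes for random erasures and errors. *IEEE Trans. Inform. Theory* **61**(10), 5229–5252. arXiv:1411.4590.

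[2] Bhandari, S., Harsha, P., Saptharishi, R., and Srinivasan, S. (2022). Vanishing spaces of random sets and applications to Reed–Muller codes. *Proc. 37th Computational Complexity Conference.*

[3] Cox, D., Little, J., and O'Shea, D. (1992). *Ideals, Varieties, and Algorithms.* Springer-Verlag.

[4] Delgado-Eckert, E. (2007). Reverse engineering time discrete finite dynamical systems: A feasible undertaking? arXiv:0706.3234.

[5] Friedgut, E. and Kahn, J. (1998). On the number of copies of one hypergraph in another. *Israel J. Math.* **105**, 251–256.

[6] Geil, O. and Høholdt, T. (2000). Footprints or generalized Bezout's theorem. *IEEE Trans. Inform. Theory* **46**(2), 635–641.

[7] Golovnev, A., Guo, Z., Hatami, P., Nagargoje, S., and Yan, C. (2024). Hilbert functions and low-degree randomness extractors. arXiv:2405.10277.

[8] Horan, P. and Carminati, J. (2009). Performance of Buchberger's improved algorithm using prime based ordering. arXiv:0901.4404.

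[9] Just, W. (2006). Reverse engineering discrete dynamical systems from data sets with random input vectors. *J. Comput. Biol.* **13**(8), 1435–1456. Statement numbers refer to the version of April 25, 2006.

[10] Laubenbacher, R. and Stigler, B. (2004). A computational algebra approach to the reverse engineering of gene regulatory networks. *J. theor. Biol.* **229**, 523–537.

[11] Nie, Z. and Wang, A. Y. (2015). Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory Ser. A* **134**, 196–220. arXiv:1402.3018.
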